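# Certifying Causal Models from Noisy Interventions: A Doubly Exponential Trade-off Between the Size and the Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional separation selection certifies that all surviving causal models agree with the true one on every intervention within a cost radius, but it can take exponentially many experiments. We determine how the number of experiments depends on their size when variables are real-valued, only the output is seen, and measurements are noisy. Consider $n$ variables of bounded in-degree with polynomially many candidate mechanisms, and let each experiment set $B$ variables beyond the radius. For $B$ between order $n/\log n$ and $n$, the worst-case number of experiments is $2^{2^{\Theta(n/B)}}$, up to factors polynomial in $n$. Certification therefore becomes polynomial at $B=\Theta(n/\log\log n)$. With exact measurements the threshold is $\Theta(n/\log n)$. The upper bounds turn a reversible pebbling of a candidate's graph into experiments that refute a single mechanism. They need no known parent sets, no linearity and no grid of interventions. The lower bounds hold for every adaptive learner, even when the graph is known and the radius is one.

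## 1 Introduction

Two causal models can match every observation and still respond differently when a variable is set by hand. An auditor who wants to trust one of them, for instance as an explanation of a neural network, can run only a small fraction of the possible interventions. Khanzadeh et al. (2026) proposed *interventional separation selection* (ISS) for this situation. It runs an intervention on which two candidates disagree and removes those that predicted wrongly. It repeats until the survivors agree on every intervention of cost at most $R$. If the truth is a candidate, that agreement is a certificate.

The price of the certificate was left open. Their upper bounds on the number of experiments are the number of candidates and the number of admissible interventions. Both can be exponential, or infinite for continuous variables. The obstacle is masking: the output may depend on many unknown mechanisms at once and reveal almost nothing about any of them. An auditor can undo masking by setting further internal variables, but every such variable makes the experiment larger. We therefore ask:

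> *How many experiments does a certificate take if each may exceed the certified radius by only $B$ variables?*

We call $B$ the *slack*.

**Contributions.** We answer this question for general variables, in the worst case over models of bounded in-degree. Under Gaussian measurement noise the number of experiments is doubly exponential in $n/B$, with matching upper and lower bounds (Theorem 4). The slack needed for polynomially many experiments depends on what an experiment returns.

| An experiment returns | Slack needed | Results |
|---|---|---|
| the exact output | $\Theta(n/\log n)$ | Corollary 1(a), Theorem 3(a) |
| the output plus Gaussian noise | $\Theta(n/\log\log n)$ | Corollary 1(b), Theorem 3(b) |
| the output in a newly drawn context | $\Omega(n)$ | Proposition 2 |

The upper bounds come from one algorithm, which keeps the stopping test of ISS (Theorem 1). Its candidates need not share a graph or a causal order. They may be all models of in-degree $d$ over a finite alphabet or, under a stability condition on the truth, all Lipschitz models of in-degree $d$. An unexpected edge, such as the bypass that voids certificates in Khanzadeh et al. (2026), then lies inside the class as long as it respects the in-degree bound.

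## 2 Related Work

**Certifying and learning causal models.** We take perspectives, the cost function and the stopping test from Khanzadeh et al. (2026). Interchange interventions test causal abstractions of networks (Geiger et al., 2021), and Asiaee (2026) gives anytime-valid statistical guarantees for such evaluations. Our guarantee is uniform over a family of interventions. Acharya et al. (2018) learn causal models from few interventions when the variables themselves are observed. Mazaheri et al. (2026) study graph recovery from interventions of limited size. Here only one output is observed.

**Value injection.** Angluin et al. (2009) introduced the learning of circuits by fixing wires and reading the output. They also show how to turn a counterexample into information about one gate, by comparing experiments that may fix almost every wire. Our algorithm builds on that idea. Angluin et al. (2008) treat large alphabets and analog values on restricted graphs, fixing a number of wires proportional to the depth. We know of no published bound for general graphs that is sublinear in $n$, and of no published trade-off between the size of such experiments and their precision.

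**Pebbling.** Graphs of bounded in-degree can be pebbled with $O(n/\log n)$ pebbles (Hopcroft et al., 1977; Paul et al., 1977). The same holds in the reversible game of Bennett (1989), by Dymond and Tompa (1985) and Chan (2013). Lengauer and Tarjan (1982) proved a doubly exponential time–space trade-off for the standard game. Theorem 2 adapts their upper bound to the reversible game. The telescoping of a reversible pebbling also appears in proof complexity (de Rezende et al., 2019). Pebbling lower bounds do not imply ours, because an experimenter need not follow the rules of the game.

**Tamper resistance.** Our hard instances combine depth-robust graphs (Erdős et al., 1975; Alwen et al., 2018) with restoring layers from fault-tolerant computation (von Neumann, 1956; Pippenger, 1985). An alarm that spreads faster than an attacker can suppress it is an idea from tamper-resilient circuits (Ishai et al., 2006; see also Dachman-Soled and Kalai, 2012). Those circuits can erase their memory. Ours have no state and can be queried indefinitely.

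## 3 Slack and Local Dimension

**Perspectives.** A *perspective* is a structural causal model with a fixed exogenous context. We absorb the context into the mechanisms, so no form of exogenous noise is assumed. Each of $X_1,\dots,X_n$ ranges over a metric space, with distance written $|a-a'|$. The output $X_n$ is real. A perspective $P$ gives each variable $j$ a *mechanism*, consisting of a parent set $\mathrm{Pa}_P(j)$ of size at most $d$, where $d\ge1$, and a function $g^P_j$ of the parents. The graph is acyclic. Hidden units that cannot be set are absorbed into the mechanisms they feed. All logarithms written $\log$ are binary.

**Queries and cost.** A query is an intervention $q=\mathrm{do}(X_S=a_S)$. Its answer $A_P(q)$ is the resulting value of $X_n$. Given an observed state $x^{\mathrm{obs}}$, its cost is
$$\mathrm{cost}(q)=|\{s\in S: a_s\ne x^{\mathrm{obs}}_s\}|.$$
In the upper bounds, $\mathcal Q_R$ is any set of queries of cost at most $R$, possibly infinite. In the lower bounds it is the set of all such queries.

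**The learning problem.** The learner knows a version space $V_0$, which is a set of perspectives containing the truth $P^\star$. Running $q$ returns $A_{P^\star}(q)$ plus an error. Answers are *exact* if the error is zero and *$\eta$-accurate* if it is at most $\eta$ in absolute value. They are *Gaussian* if the errors are independent standard normal variables.

**Definition 1 (Slack, learning and certification).** A learner has *slack* $B$ if every query it runs has cost at most $R+B$. It *$\varepsilon$-learns* radius $R$ if it outputs a function within $\varepsilon$ of $A_{P^\star}$ on all of $\mathcal Q_R$. It *$\varepsilon$-certifies* radius $R$ if it outputs a set $V\subseteq V_0$ that contains $P^\star$ and in which no two members differ by more than $\varepsilon$ on any query of $\mathcal Q_R$.

Certifying implies learning. We prove the upper bounds for certifying and the lower bounds for learning. ISS has slack zero.

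**Claims about one mechanism.** A *claim* is a tuple $\chi=(j,U,z,a)$, read as "variable $j$ has parent set $U$ and takes value $a$ when its parents equal $z$". A perspective $P$ *$\delta$-matches* $\chi$ if $\mathrm{Pa}_P(j)=U$ and $|g^P_j(z)-a|\le\delta$. It *makes* $\chi$ if it $0$-matches $\chi$.

**Definition 2 (Local dimension).** $K_\delta(V)$ is the largest $K$ for which there are $P_1,\dots,P_K\in V$ and claims $\chi_1,\dots,\chi_K$ such that each $P_i$ makes $\chi_i$ and $\delta$-matches none of $\chi_1,\dots,\chi_{i-1}$.

This is modeled on the eluder dimension (Russo and Van Roy, 2013). It adds over mechanisms, whereas the size of a version space multiplies.

**Proposition 1 (Local dimension is small).**

(a) $K_0(V)$ is at most the number of distinct mechanisms occurring in $V$, summed over the variables.

(b) If every variable has at most $s$ values, then $K_0(V)\le(ns)^{d+1}$.

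(c) If the variables lie in $[0,1]$ and all mechanisms are $L$-Lipschitz in the maximum norm, with $L\ge1$, then $K_\delta(V)\le n^{d+1}\lceil 2L/\delta\rceil^{d+1}$.

Proofs are in Appendix A. When $\delta>0$ we need one regularity condition, on the truth alone. We call $P^\star$ *$\Lambda$-stable* if, in any query, moving the value assigned to one variable by a distance $u$ changes the answer by at most $\Lambda u$. When $\delta=0$ we assume nothing and read $\Lambda\delta$ as $0$.

## 4 The Certificate, by Pebbling

**Definition 3 (Reversible pebbling).** A *$(B,T)$-pebbling* of a graph is a sequence of vertex sets $\emptyset=S_0,\dots,S_{T'}$ with $T'\le T$, all $|S_t|\le B$, and the output in $S_{T'}$. Each step adds or removes one vertex, all of whose parents are in the current set.

Suppose that $P$ mispredicts a query $q$. Read a pebble on $j$ as the instruction "set $X_j$ to the value that $P$ predicts under $q$". With no pebbles we see the true answer. With a pebble on the output we see the answer of $P$. Hence some step of the pebbling changes the answer.

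At that step the parents of some variable $j$ are held at their predicted values, and it matters whether $X_j$ is held too. This refutes one claim of $P$, whatever the rest of the true model looks like. Reversibility is needed because the step that changes the answer may be a removal.

**Algorithm 1 (Pebbled separation selection).** The inputs are $V_0$, $\mathcal Q_R$, $\varepsilon\ge0$ and $\delta\ge0$. Set $V\leftarrow V_0$. While there are $q\in\mathcal Q_R$ and $P,P'\in V$ with $|A_P(q)-A_{P'}(q)|>\varepsilon$, do the following.

1. Measure $q$, obtaining $y_0$. Name the pair so that $|A_P(q)-y_0|>\varepsilon/2$.
2. Let $x$ be the state of $P$ under $q$, and let $S_0,\dots,S_{T'}$ be a pebbling of the graph of $P$. Let $q_t$ be $q$ together with $\mathrm{do}(X_{S_t}=x_{S_t})$. Put $y_{T'}=x_n$ and $[l,r]=[0,T']$.
3. While $r-l>1$, measure $q_m$ for $m=\lfloor(l+r)/2\rfloor$, obtaining $y_m$. Replace $[l,r]$ by whichever of $[l,m]$ and $[m,r]$ has the larger slope. The slope of $[l,r]$ is $|y_r-y_l|/(r-l)$.
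4. Let $j$ be the vertex on which $S_l$ and $S_r$ differ, and let $U=\mathrm{Pa}_P(j)$. Remove from $V$ every perspective that $\delta$-matches $(j,U,x_U,x_j)$.

When the loop ends, return $V$.

**Theorem 1 (Soundness and number of experiments).** Suppose that every graph in $V_0$ has a $(B,T)$-pebbling and that $K_\delta(V_0)\le K$. If $\delta>0$, suppose that $P^\star$ is $\Lambda$-stable. Put $N_0=K(1+\lceil\log T\rceil)$.

(a) If answers are $\eta$-accurate and $2\eta+\Lambda\delta\le\varepsilon/(2T)$, then Algorithm 1 $\varepsilon$-certifies radius $R$ with at most $N_0$ measurements. Each is a query of $\mathcal Q_R$ extended to at most $B$ further variables.

(b) Suppose that answers are Gaussian, $\varepsilon>0$ and $\Lambda\delta\le\varepsilon/(4T)$. Let each measurement be the mean of $\lceil128\,T^2\varepsilon^{-2}\ln(2N_0/\beta)\rceil$ answers. Then the conclusion of (a) holds with probability at least $1-\beta$.

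Pebbles thus become slack, and pebbling time becomes precision. A graph of depth $h$ has a $(dh+1,(2d+1)^h)$-pebbling: recursively pebble the parents, pebble the vertex, and undo the recursive calls. At bounded in-degree and logarithmic depth, logarithmic slack is therefore enough. General graphs need the following bound.

**Theorem 2 (Reversible time–space trade-off).** For every integer $k$ with $1\le k\le\log n$, every acyclic graph with $n$ vertices and in-degree at most $d$ has a $(9dn/k,\ n\,2^{8^k})$-pebbling.

Taking $k=\lfloor\frac13\log n\rfloor$ gives $\log T\le n+\log n$. Taking $k=\lfloor\frac13\log\log n\rfloor$ gives $T\le n^2$. Substituting these choices in Theorem 1 yields the next result.

**Corollary 1 (Sublinear slack suffices).** Let $n\ge256$, and let $R$ and $\mathcal Q_R$ be arbitrary.

(a) With exact answers and slack $O(dn/\log n)$, radius $R$ can be $0$-certified with $O(nK_0(V_0))$ queries.

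(b) With Gaussian answers and slack $O(dn/\log\log n)$, it can be $\varepsilon$-certified with probability $1-\beta$ using $\tilde O(K_\delta(V_0)\,n^4/\varepsilon^2)$ queries, for $0<\varepsilon\le1$. Here either $\delta=0$, or $P^\star$ is $\Lambda$-stable and $\delta=\varepsilon/(4\Lambda n^2)$. The tilde hides logarithms of $n$, $K_\delta(V_0)$ and $1/\beta$.

For example, let $V_0$ contain all $L$-Lipschitz perspectives on $[0,1]^n$ of in-degree $d$, on every acyclic graph. A $\Lambda$-stable truth is then certified on a continuum of interventions by $(nL\Lambda/\varepsilon)^{O(d)}\log(2/\beta)$ noisy experiments.

## 5 Lower Bounds: No Learner Does Better

Algorithm 1 injects only values that some candidate predicts. A general learner may inject any values, cut the graph anywhere, and choose its queries adaptively. In the worst case this freedom improves neither threshold.

**Theorem 3 (Lower bounds).** There is $c>0$ such that the following holds for all large $n$. In both parts the learner must $\frac13$-learn radius $1$ with probability at least $\frac23$ for every truth in the version space.

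(a) There is a version space on $n$ variables, each with at most $n$ values, for which every learner using exact answers to queries of cost at most $cn/\log n$ needs at least $2^{cn/\log n}$ queries.

(b) For every $B\ge n/\log n$ there is a version space on $n$ variables in $[0,1]$, with $3$-Lipschitz piecewise linear mechanisms, for which every learner using Gaussian answers to queries of cost at most $B$ needs at least $n^{-1}2^{2^{cn/B}}-1$ queries.

In both version spaces all perspectives share the observed state and one known graph of in-degree $2$. Each variable has at most two candidate mechanisms.

**How the instances work.** The unknown mechanisms encode a password, and a wrong guess raises many alarms. The alarms travel to the output through a depth-robust graph on $M$ positions, each position being a bundle of $w$ variables. A learner that changes a small multiple of $wM$ variables cannot stop the alarms from saturating almost every bundle.

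To test a few password bits at a time, the learner needs a small signal to reach the output. Long edges weaken the signal exponentially in their length. Short edges lead it through saturated bundles, each of which damps it. Either way it arrives with strength at most $O(\sqrt w)\,2^{-\Omega(M)}$. The network has $O(wM\log M)$ variables, so for cost $B$ of order $wM$ we can afford $M=2^{\Omega(n/B)}$. These are the two exponentials.

**Theorem 4 (The trade-off).** Fix integers $d,a\ge2$, and let $1\le R\le B$. Consider version spaces on $n$ variables with in-degree at most $d$ and at most $n^a$ distinct mechanisms in total. Let $N$ be the worst-case number of Gaussian answers needed to $\frac13$-certify radius $R$ with slack $B$ and probability $\frac23$. There are $c,C>0$ such that, for all large $n$ and $Cn/\log n\le B\le n$,
$$n^{-1}\,2^{2^{cn/B}}-1\ \le\ N\ \le\ n^{a+3}\,2^{2^{Cn/B}}.$$

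**Holding the context fixed.** Like ISS, we have assumed that every experiment reruns the same exogenous context, as one can with a neural network. Sublinear slack depends on this. When the context is redrawn there is no single observed state, so we count every variable that an experiment sets.

**Proposition 2 (Redrawn contexts need linear slack).** For every integer $R\ge1$ there is a class of Boolean causal models on one graph, with $n=21R$ variables and in-degree $2$, having the following property. Suppose each experiment draws a new context, sets at most $2R$ variables and reveals the output. Then estimating $\Pr[X_n=1]$ within $\frac15$ under all interventions on $R$ variables, with probability $\frac23$, takes at least $\frac23\,2^{R/2}-1$ experiments. If experiments may set $4R$ variables, $O(R\log 2R)$ of them suffice.

## 6 Discussion and Conclusion

An interventional certificate need not cost exponentially many experiments, even when the graph is unknown and the variables are continuous. Efficiency does require leaving the certified radius. In the worst case the experiments must set a vanishing fraction of the variables, and that fraction vanishes very slowly. Measurement noise changes it from order $1/\log n$ to order $1/\log\log n$, because bisection can search an exponentially long pebbling but cannot resolve an exponentially small step.

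**Limitations.** We count experiments and not computation: the stopping test is that of ISS and remains NP-hard. Every modeled variable must be manipulable, and the truth must satisfy the in-degree bound. The lower bounds are worst case over graphs and have large constants. They use many-valued variables, and we do not claim that our thresholds are tight for Boolean ones. The instances of Theorem 3(b) amplify some signals strongly, so the noisy threshold for $\Lambda$-stable systems with small $\Lambda$ remains open.

## A Proofs

### A.1 Proof of Proposition 1

Take a sequence as in Definition 2.

(a) If $\chi_{i'}$ and $\chi_i$ concern the same variable and $i'<i$, then $P_{i'}$ makes $\chi_{i'}$ and $P_i$ does not. Their mechanisms at that variable therefore differ.

(b) The claims are distinct. There are $n$ variables, at most $n^d$ parent sets for each, and at most $s^{d+1}$ pairs $(z,a)$.

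(c) For each $(j,U)$, cut the space of pairs $(z,a)$ into at most $\lceil2L/\delta\rceil^{d+1}$ cubes of side at most $\delta/(2L)$. Suppose $\chi_{i'}=(j,U,z',a')$ and $\chi_i=(j,U,z,a)$ fall in the same cube, with $i'<i$. Then $|g_j^{P_i}(z')-a'|\le L\|z-z'\|_\infty+|a-a'|\le\delta$. So $P_i$ $\delta$-matches $\chi_{i'}$, a contradiction. ∎

### A.2 Proof of Theorem 1

(a) Consider one round. The queries $q_t$ are well defined because $x$ agrees with $q$ on the variables that $q$ sets. Each adds at most $B$ variables to $q$. The value $y_{T'}=x_n=A_P(q)$ is the exact answer to $q_{T'}$, because that query sets the output.

The initial slope exceeds $\varepsilon/(2T)$. By the triangle inequality, one of the two halves of an interval has slope at least that of the whole. So at the end $|y_r-y_l|>\varepsilon/(2T)$, and
$$|A_{P^\star}(q_r)-A_{P^\star}(q_l)|>\frac{\varepsilon}{2T}-2\eta\ge\Lambda\delta.\tag{1}$$
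In particular $q_l\ne q_r$, so $q$ does not set $X_j$. Hence $x_j=g_j^P(x_U)$, and $P$ makes the claim $\chi=(j,U,x_U,x_j)$.

Let $q^-$ be the one of $q_l,q_r$ that leaves $X_j$ free, and let $q^+$ be the other. Both set $X_U=x_U$. Suppose $P^\star$ $\delta$-matches $\chi$. Then under $q^-$ the true $X_j$ takes a value $x_j'$ within $\delta$ of $x_j$. Adding $\mathrm{do}(X_j=x'_j)$ to $q^-$ leaves the true state unchanged. Moving the assigned value from $x'_j$ to $x_j$ gives $q^+$ and changes the answer by at most $\Lambda\delta$. This contradicts (1), so $P^\star$ is never removed.

The perspective $P$ of each round makes that round's claim. It has survived all earlier rounds, so it $\delta$-matches none of their claims. There are therefore at most $K$ rounds, each with at most $1+\lceil\log T\rceil$ measurements. When the loop ends, $V$ is a certificate by the loop condition.

(b) Put $\eta=\varepsilon/(8T)$. A mean of $\nu$ answers has error above $\eta$ with probability at most $2e^{-\nu\eta^2/2}$. For the stated $\nu$ this is at most $\beta/N_0$. With probability at least $1-\beta$, the first $N_0$ measurements are thus all $\eta$-accurate, and the argument of (a) applies. ∎

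### A.3 Proof of Theorem 2

We allow several pebbles on a vertex. A move adds or removes one pebble at a vertex whose parents all carry pebbles. A legal sequence stays legal when reversed, and when extra pebbles are present. Its sets of occupied vertices, with consecutive repetitions dropped, obey the rule of Definition 3.

Put $M=2^k$. Cut a topological order into $M$ consecutive blocks of size at most $b=\lceil n/M\rceil\le2n/M$. A *batch* is a sequence of moves at distinct vertices of one block. Halving the list of blocks repeatedly gives a binary tree of intervals. For an interval $I$ with first half $I_1$ and second half $I_2$, let $e_I$ be the number of edges from $I_1$ to $I_2$.

**The routine.** For a set $U$ inside one block of $I$, we build a sequence of batches $\mathrm{Put}(I,U)$. It is legal in the subgraph induced by $I$ and starts with no pebbles. It places one *target* pebble on each vertex of $U$. All its other pebbles are *auxiliary* and are gone at the end. Let $\sigma(I)$ bound the number of auxiliary pebbles present at one time, and let $\tau(I)$ bound the number of batches, for all $U$.

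If $I$ is one block, pebble it in topological order, add the target pebbles, and remove the first pebbles in reverse order. This gives $\sigma(I)=b$ and $\tau(I)=3$.

Otherwise, if $U\subseteq I_1$, use $\mathrm{Put}(I_1,U)$. If $U\subseteq I_2$, use whichever of the following has the smaller bound on auxiliary pebbles.

- *Store.* Pebble the tails of all edges from $I_1$ to $I_2$, with one call of $\mathrm{Put}(I_1,\cdot)$ per block. Run $\mathrm{Put}(I_2,U)$, and then undo the calls. This takes at most $e_I+\max\{\sigma(I_1),\sigma(I_2)\}$ auxiliary pebbles.
- *Recompute.* Run $\mathrm{Put}(I_2,U)$. Before each of its batches, pebble the at most $db$ parents of that batch in $I_1$, with one call per block. Undo these calls after the batch. This takes at most $\sigma(I_1)+\sigma(I_2)+db$ auxiliary pebbles.

**Time.** The interval $I_1$ has at most $M/2$ blocks. So in every case
$$\tau(I)\le(M\tau(I_1)+1)\,\tau(I_2)\le2M\,\tau(I_1)\,\tau(I_2).$$
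The quantity $2M\tau$ is therefore submultiplicative along the tree, and at the root it is at most $(6M)^M$. The number of moves is at most $n(6M)^M\le n2^{(k+3)2^k}\le n2^{8^k}$.

**Space.** Put $\lambda=(d+1)b$. Define $f(I)=\lambda$ for a single block. For a longer interval, let $f_1\ge f_2$ be the values of $f$ on its two halves, in either order, and define
$$f(I)=f_1+\min\{e_I,f_2\}.$$
The bounds above give $\sigma(I)+db\le f(I)$ by induction.

Let $I$ have $2^h$ blocks, and let $E(I)$ be the sum of $e_{I'}$ over the intervals $I'\subseteq I$ of the tree that have more than one block. We claim that
$$y\log(y/\lambda)\le yh/2+2E(I)\qquad\text{for }0\le y\le f(I).\tag{2}$$
This is clear for $h=0$ or $y=0$. Otherwise write $y=y_1+y_2$ with $0\le y_1\le f_1$ and $0\le y_2\le\min\{e_I,f_2\}$. The binary entropy satisfies $H(p)\le p\log5+(1-p)\log\frac54\le\frac12+2p$. Hence
$$y\log\frac y\lambda=\sum_{i=1,2}y_i\log\frac{y_i}\lambda+yH\Big(\frac{y_2}y\Big)\le\sum_{i=1,2}y_i\log\frac{y_i}\lambda+\frac y2+2e_I.$$
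Applying the induction hypothesis to the two halves gives (2).

At the root, $h=k$ and $E(I)\le dn$. Write $f$ for its value there. If $f\ge\lambda2^{3k/4}$, then (2) gives $f\le8dn/k$. Otherwise $f\le4dn\,2^{-k/4}\le9dn/k$, since $k2^{-k/4}<2.2$. Take $U$ to be the output alone. The total number of pebbles is at most $\sigma+1\le f$. ∎

### A.4 Proof of Theorem 3

We use two known facts.

**(F1)** (Alwen et al., 2018, Theorem 4.1 of the arXiv version.) For every large $M$ there is an acyclic graph $\Gamma$ on $\{1,\dots,M\}$, in topological order and of in-degree $O(\log M)$, with the following property. Deleting any set of at most $M/400$ vertices leaves a directed path with at least $0.99M$ vertices. We add the edges $(v-1,v)$ where they are missing.

**(F2)** Let $J$ be the $w\times w$ matrix with all entries $1/w$. For every $w\ge1$ there is a symmetric stochastic matrix $\Pi$, with $O(1)$ nonzero entries per row, such that $\|\Pi-J\|\le1/32$ in operator norm. For large $w$, take an expander of large constant degree (Friedman, 2008). For bounded $w$, take $\Pi=J$.

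Fix $\alpha=2^{-12}$, $\kappa=\alpha/800$ and $t=1/\kappa$. If $f\in\mathbb R^w$ has at most $4\alpha w$ nonzero entries, then $\|Jf\|_2\le\|f\|_2/32$ by the Cauchy–Schwarz inequality. For such $f$,
$$\|2\Pi f\|_2\le\|f\|_2/8.\tag{3}$$

**The network.** Let $w\ge1$, and let $M\ge t$ be even and large enough for (F1). All variables lie in $[0,1]$, and $[x]$ denotes $x$ clipped to this interval. A hypothesis is a password $\theta\in\{0,1\}^m$, where $m=twM/2$.

There is a root $E$ with value $0$. For each $r\le m$ there is a copy $F_r=E$ and a *check*
$$C_r=\begin{cases}1-[E-2F_r]&\text{if }\theta_r=0,\\ 1-[2F_r-E]&\text{if }\theta_r=1.\end{cases}$$
For any values of $E$ and $F_r$, at least one of these two expressions equals $1$.

Put $\varphi_\ell(x)=\min\{1,2^{2-\ell}x\}$. For each position $v\le M$ and index $i\le w$, define
$$
\begin{aligned}
Z_{v,i}&=\text{the maximum of its own $t$ checks}\qquad(\text{only for }v\le M/2),\\
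W_{v,i}&=\max\Big\{Z_{v,i},\ \max_{(u,v)\in\Gamma}\varphi_{v-u}(X_{u,i})\Big\},\\
X_{v,i}&=\min\{1,\ 2(\Pi W_v)_i\}.
\end{aligned}
$$
The *alarm* $Z_{v,i}$ is omitted for $v>M/2$. The output is $Y=[2X_{M,1}-1]$.

Each $Z_{v,i}$, $W_{v,i}$ and $X_{v,i}$ is computed by a private tree of variables of in-degree at most $2$, called its *unit*. The trees use binary maxima, convex combinations, the maps $\varphi_\ell$ and the map $\min\{1,2x\}$. The unit of an alarm includes its checks. All mechanisms are piecewise linear and $3$-Lipschitz, and those after the checks are nondecreasing. There are at most $c_0wM\log M$ variables, for an absolute constant $c_0\ge1$.

In the observed state $E$ and all $F_r$ are $0$, whatever $\theta$ is. All $C_r$, $Z_{v,i}$, $W_{v,i}$, $X_{v,i}$ and $Y$ are $1$. Write $A_\theta$ for the answers of hypothesis $\theta$. Write $A^\circ$ for those of the *reference model*, in which every check is the constant $1$.

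**Lemma 1 (Masking).** Put $\eta_0=0$ if $w=1$, and $\eta_0=4\sqrt w\,2^{-M/8}$ otherwise. Let $q$ have cost at most $\kappa wM$, and let $\theta$ be uniform. With probability at least $1-2^{-wM/2}$,
$$|A_\theta(q)-A^\circ(q)|\le\eta_0.$$

*Proof.* **Step 1: few units are spoiled.** Call a unit *touched* if $q$ sets one of its variables to a value other than the observed one. An untouched unit may still contain variables clamped at their observed values. Every check and every unit output is $1$ in the observed state, so a clamped value is the largest that the subformula at that variable can take. By monotonicity, an untouched unit returns at least the value of its formula.

Call an alarm *silent* if all its $t$ check formulas are below $1$. The values of $E$ and the $F_r$ under $q$ do not depend on $\theta$. So alarms are silent independently, each with probability at most $2^{-t}$. By a union bound over sets of alarms, more than $\kappa wM$ are silent with probability at most
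$$2^{wM/2}\,2^{-t\kappa wM}=2^{-wM/2}.$$
Assume from now on that this does not happen.

Call a unit *spoiled* if it is touched or is a silent alarm. An unspoiled alarm equals $1$. Call a position *bad* if more than $\alpha w$ of its units are spoiled. There are at most $2\kappa M/\alpha=M/400$ bad positions.

**Step 2: almost every position is saturated.** By (F1) there is a path $v_1<v_2<\cdots$ in $\Gamma$ that avoids the bad positions and misses at most $M/100$ positions. In particular $v_1\le M/2$. Let $\gamma_j=v_{j+1}-v_j-1$, so that $\sum_j\gamma_j\le M/100$. Define
$$D_1=0,\qquad D_{j+1}=\max\{0,\ D_j+\gamma_j-1\}.$$
Then $\varphi_{v_{j+1}-v_j}(2^{-D_j})=2^{-D_{j+1}}$.

The increment $D_{j+1}-D_j$ equals $\gamma_j-1$ when $D_{j+1}>0$, and is at most $\gamma_j$ otherwise. Summing the increments shows that every $D_j$ is at most $M/100$, and that at most $M/100$ of them are positive. Call $v_j$ *saturated* if $D_j=0$. All but at most $M/50$ positions are saturated.

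Let $U_j$ be the set of indices $i$ with $W_{v_j,i}<2^{-D_j}$ under $\theta$ and $q$. We claim that $|U_j|\le4\alpha w$ for every $j$. For $j=1$, we have $W_{v_1,i}=1$ unless $W_{v_1,i}$ or $Z_{v_1,i}$ is spoiled.

Suppose the claim holds for $j$. By (3), the number of indices $i$ with $(\Pi\mathbf 1_{U_j})_i>\frac12$ is at most $\|2\Pi\mathbf 1_{U_j}\|_2^2\le|U_j|/64\le\alpha w$. For every other $i$, the formula for $X_{v_j,i}$ is at least $2^{-D_j}$. If in addition $X_{v_j,i}$ and $W_{v_{j+1},i}$ are untouched, then $W_{v_{j+1},i}\ge2^{-D_{j+1}}$. Thus $|U_{j+1}|\le3\alpha w$, which proves the claim.

For a check or any later variable, let $\Delta$ denote its value in the reference model minus its value under $\theta$, both under $q$. By monotonicity $\Delta\ge0$. A variable that equals $1$ under $\theta$ therefore has $\Delta=0$. Consequently,
$$\text{at a saturated position $v$, the vector $\Delta W_v$ has at most $4\alpha w$ nonzero entries.}\tag{4}$$

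**Step 3: the case $w>1$.** A variable set by $q$ has $\Delta=0$. Induction over each unit therefore gives the following coordinatewise bounds for $v>M/2$, whichever variables $q$ sets:
$$\Delta W_v\le\sum_{u<v}2^{2-(v-u)}\Delta X_u,\qquad\Delta X_v\le2\Pi\,\Delta W_v.$$
Put $s_v=\sum_{u\le v}2^{-(v-u)}\|\Delta X_u\|_2$. Then $s_{M/2}\le2\sqrt w$. For $v>M/2$,
$$\|\Delta W_v\|_2\le2s_{v-1},\qquad s_v=\tfrac12s_{v-1}+\|\Delta X_v\|_2.$$
At a saturated position, (3) and (4) give $s_v\le\frac34s_{v-1}$. At any other position, $\|\Pi\|\le1$ gives $s_v\le\frac92s_{v-1}$. Hence
$$\Delta Y\le2s_M\le4\sqrt w\,(3/4)^{M/2}\,6^{M/50}\le4\sqrt w\,2^{-M/8}.$$

**Step 4: the case $w=1$.** Drop the index $i$, and mark reference values by $\circ$. Suppose $\Delta Y>0$. Then $X_M^\circ>\frac12$ and $\Delta X_M>0$.

Trace backward from $X_M$. At a maximum, move to a parent with the largest reference value. At any other variable, move to its only parent. Every variable visited has $\Delta>0$, and so is not set by $q$. Stop on entering an alarm.

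The trace visits positions $M=u_r>\dots>u_0$ with $u_0\le M/2$. By (4), $\Delta W_v=0$ at every saturated position, so none of these positions is saturated. Thus $r\le M/50$. Along the trace, $X^\circ_{u_{j+1}}\le2^{3-(u_{j+1}-u_j)}X^\circ_{u_j}$. Therefore $X_M^\circ\le2^{3r-M/2}\le\frac12$, a contradiction. ∎

**Lemma 2.** Suppose $\eta_0<\frac13$, and let $\theta$ be uniform. Consider a learner that runs at most $N$ queries of cost at most $\kappa wM$. Its answers are Gaussian or, if $w=1$, exact. Then it $\frac13$-learns radius $1$ with probability at most
$$(N+1)\,2^{-wM/2}+N\eta_0.\tag{5}$$

*Proof.* For $a\in\{0,1\}^m$, let $q_a$ set $E=1$ and clamp $F_r=0$ for every $r$ with $a_r=0$. Its cost is $1$, and $A^\circ(q_a)=1$. Under hypothesis $a$ every check is $0$, so $A_a(q_a)=0$.

Fix any function $\hat A$, and suppose that it is within $\frac13$ of some $A_a$ on $\mathcal Q_1$. Then every $\theta$ for which it is correct has $A_\theta(q_a)\le\frac23<1-\eta_0$. By Lemma 1, any fixed function is therefore correct for at most a $2^{-wM/2}$ fraction of passwords.

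Now run the learner on $\theta$ and on the reference model, with the same internal randomness. The reference run is independent of $\theta$. By Lemma 1 and a union bound, with probability at least $1-N2^{-wM/2}$ all its queries satisfy $|A_\theta(q)-A^\circ(q)|\le\eta_0$. For such a query the two answer distributions are within $\eta_0$ in total variation.

Couple the answers maximally for as long as the runs agree. The runs then differ with probability at most $N(2^{-wM/2}+\eta_0)$. The output of the reference run is correct with probability at most $2^{-wM/2}$. Adding these bounds gives (5). ∎

**Part (a).** Take $w=1$, and let $M$ be the largest even integer with $c_0M\log n\le n$. Pad the network to $n$ variables with isolated constants.

Restrict all values to $\{0\}\cup\{2^{-j}:0\le j\le M\}$, and round every mechanism down to this set. Rounding preserves monotonicity, the values $0$ and $1$, and the upper bounds in Step 4. It does not affect Step 2, because $D_j\le M$. So both lemmas still hold.

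By (5), a successful learner whose queries cost at most $\kappa M$ has $N+1\ge\frac23\,2^{M/2}$. Since $M=\Theta(n/\log n)$, this proves (a).

**Part (b).** Put $c_1=\kappa/(2c_0)$, $k=\lfloor c_1n/B\rfloor$ and $M=2^k$. Suppose first that $k<7$, or that $M$ is too small for the construction. Then $n/B=O(1)$, and the claimed bound is negative for large $n$.

Otherwise put $w=\lceil B/(\kappa M)\rceil$, so that $B\le\kappa wM$. Since $B\ge n/\log n$, we have $M\le\sqrt n\le B$ for large $n$. Hence $1<w\le2B/(\kappa M)$, and the network has at most $2c_0Bk/\kappa\le n$ variables. Pad it to $n$.

We have $2^{-wM/2}\le\eta_0$. If $\eta_0<\frac13$, then (5) shows that a successful learner has $N+1\ge1/(3\eta_0)$. If $\eta_0\ge\frac13$, this inequality is trivial. Finally $k-3\ge(k+1)/2\ge c_1n/(2B)$, and $w\le n$. So for large $n$,
$$N+1\ge\frac{2^{2^{k-3}}}{12\sqrt w}\ge n^{-1}\,2^{2^{c_1n/(2B)}}.\qquad∎$$

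*Remark (charging for clamps).* The queries $q_a$ use many clamps of cost zero, but the construction does not depend on this. Split the alarms into $h$ equal groups, and let each group share its $t$ copies $F_r$ and its $t$ password bits. Then $q_a$ sets at most $th+1$ variables. Step 1 fails only if more than $2\kappa h$ groups are silent, which has probability at most $2^h2^{-2t\kappa h}=2^{-h}$. So (5) holds with $2^{-h}$ in place of $2^{-wM/2}$, even if the learner need only predict interventions on $th+1$ variables.

### A.5 Proof of Theorem 4

For the lower bound, the learner's queries cost at most $R+B\le2B$, and certifying radius $R$ implies learning radius $1$. Apply Theorem 3(b) with cost bound $2B$. Its version space has at most $2n\le n^a$ mechanisms.

For the upper bound, take $k=\lceil9dn/B\rceil\le10dn/B$. This is at most $\log n$ when $C\ge10d$. Theorem 2 gives $(B,T)$-pebblings with $T=n2^{8^k}$, and Proposition 1(a) gives $K_0\le n^a$. Apply Theorem 1(b) with $\delta=0$ and $\varepsilon=\beta=\frac13$, stopping after $N_0$ measurements. The number of answers is
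$$O\big(n^{a+2}\,2^{2\cdot8^k}\,(8^k+\log n)^2\big).$$
For large $n$ and $C$, this is at most $n^{a+3}2^{2^{Cn/B}}$. ∎

### A.6 Proof of Proposition 2

Put $L=4R$, and let $\theta\in\{0,1\}^R$. The model has four kinds of variables.

- There are $R$ roots $F_1,\dots,F_R$ with value $0$.
- There are $L$ *masks*, which are independent fair bits.
- There are $L$ *checks*, four for each $i\le R$. A check for $i$ equals $0$ if $F_i=\theta_i$. Otherwise it *fails* and equals its own independent fair bit.
- A chain of $3L$ variables computes the running parity of the masks, then the checks, then the masks again. Its last variable is the output.

Under $\mathrm{do}(F=a)$ the output is $0$ if $a=\theta$, and uniform otherwise. An estimate accurate to $\frac15$ is thus correct for at most one $\theta$.

Let the reference model be the one in which every check fails. Fix an experiment on at most $2R$ variables. Let $\tau$ be the last position of the chain that it sets, with $\tau=0$ if there is none.

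- If $\tau\ge2L$, the output does not depend on the checks.
- If $L\le\tau<2L$, every mask enters the output exactly once, and some mask is not set. The output is uniform in every model.
- If $\tau<L$, every check enters the output. At least $2R$ checks are not set, and they involve at least $R/2$ bits of $\theta$. For uniform $\theta$, one of them fails except with probability at most $2^{-R/2}$. The output is then uniform, as in the reference model.

The coupling in Lemma 2 now bounds the probability of success after $N$ experiments by $N2^{-R/2}+2^{-R}$. This gives the lower bound.

For the upper bound, set every check to $0$ except one check for $i$. The output is $0$ if $\theta_i=0$, and uniform if $\theta_i=1$. Repeating this $\lceil\log 3R\rceil$ times for each $i$ determines $\theta$ with probability at least $\frac23$. ∎
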